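# Sharp Quality Bounds for Optimal Transport Barycenters with Sample-Based Convex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-min solvers for Optimal Transport (OT) barycenters come with bounds that convert duality gaps into errors of the learned plans. In the solver of Kolesov et al. (2024), the KL regularizer controls total variation but needs densities. The energy regularizer needs only samples but controls a weak metric. We determine, up to absolute constants, the best bound offered by any nonnegative convex regularizer that has an unbiased estimator from $m$ independent samples with second moment at most one. Let $t\le1$ be the duality gap divided by the regularization weight, and take the worst case over inputs and continuous ground costs. On $n$ points, the optimal total variation error is of order
$$\min\Big\{1,\sqrt{t\big(\log n+n/(m\log m)\big)}\Big\}.$$
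On $[0,1]^D$ with $D\ge5$, the optimal squared Wasserstein error of the conditional plans is of order
$$D\min\Big\{1,\sqrt{Dt}+\big(t/(m\log m)\big)^{2/D}\Big\},$$
and no total variation bound vanishes with the gap. The main obstruction is present in every instance: some plans with only $O(m\log m/t)$ outputs per input have normalized gap at most $t$. Explicit regularizers attain both rates.

## 1. Introduction

Neural solvers for the OT barycenter problem represent each transport plan by a generator, which turns an input and a noise vector into an output. Kolesov et al. (2024) train such generators with a max-min objective and prove that small duality gaps force the learned plans to be close to the true ones. For regularized costs, their guarantee takes two forms.

**a)** With the KL regularizer, the plans are close in total variation. This regularizer requires conditional densities, so their algorithm restricts it to Gaussian conditionals.

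**b)** With the energy regularizer, any generator can be used, since two samples per input give an unbiased estimate. However, the guarantee is only in an energy metric.

A better regularizer, perhaps using more samples per input, might combine the two advantages. We determine how far this is possible.

**Contribution.** We study nonnegative convex regularizers with an unbiased $m$-sample estimator of second moment at most one (§2.3).

1. In every barycenter problem, the conditional plans can be collapsed to $N$ atoms at a normalized duality gap of $O(m\log m/N)$. A version of this bound allows biased estimators (§4.1).
2. We find the optimal worst-case quality bounds up to absolute constants: in total variation on finite spaces, and in Wasserstein distance on cubes of dimension at least five (§4.2).
3. We construct regularizers that attain these bounds (§4.3). On $n$ points, order $n/\log^2n$ samples per input are necessary and sufficient to match the KL guarantee up to a constant. On the cube, a regularizer tuned to the target gap beats the exponent of the Euclidean energy cost already with two samples (§5.2).

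**Notations.** The sets $\mathcal X_k,\mathcal Y$ are compact subsets of Euclidean spaces, and $\mathcal P(\mathcal Y)$ is the set of probability measures with the weak topology. Plans with first marginal $\mathbb P$ form the set $\Pi(\mathbb P)$. Those that also have second marginal $\mathbb Q$ form $\Pi(\mathbb P,\mathbb Q)$. We write $\mu_N$ for the empirical measure of $N$ independent draws from $\mu$. We use $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$ and $W_2^2(\mu,\nu)=\min\mathbb E\|y-y'\|^2$, with the minimum over couplings. The symbols $\lesssim$ and $\asymp$ hide **absolute** constants only.

## 2. Background

We recall the barycenter problem (§2.1) and its duality gaps (§2.2), and then specify the regularizers under study (§2.3).

### 2.1. Weak OT barycenter

A *regularizer* is a convex lower semicontinuous function $R:\mathcal P(\mathcal Y)\to[0,1]$. An *instance* consists of distributions $\mathbb P_k\in\mathcal P(\mathcal X_k)$, positive weights $\lambda_k$ summing to one, continuous ground costs $c_k$ for $k=1,\dots,K$, and a number $\gamma>0$. The weak costs and the barycenter problem are
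$$C_k(x,\mu)=\int c_k(x,y)\,d\mu(y)+\gamma R(\mu),$$
$$\mathcal L^*=\min_{\mathbb Q\in\mathcal P(\mathcal Y)}\sum_k\lambda_k\min_{\pi_k\in\Pi(\mathbb P_k,\mathbb Q)}\mathbb E_{x\sim\mathbb P_k}C_k\big(x,\pi_k(\cdot|x)\big).$$
Minimizers $\mathbb Q^*$ and $\pi^*=(\pi_k^*)$ exist (Backhoff-Veraguas et al., 2019; Kolesov et al., 2024, §2.2).

### 2.2. Duality gaps

Continuous potentials $f=(f_k)$ on $\mathcal Y$ are *congruent* if $\sum_k\lambda_kf_k=0$. For $\pi_k\in\Pi(\mathbb P_k)$, put
$$\mathcal V(f,\pi)=\sum_k\lambda_k\mathbb E_{x\sim\mathbb P_k}\Big[C_k\big(x,\pi_k(\cdot|x)\big)-\int f_k\,d\pi_k(\cdot|x)\Big],\qquad \mathcal L(f)=\inf_\pi\mathcal V(f,\pi).$$
Kolesov et al. (2024, Theorem 4.1) show that $\mathcal L^*$ is the supremum of $\mathcal L(f)$ over congruent $f$. The duality gaps of a candidate $(\hat f,\hat\pi)$ with congruent $\hat f$ are
$$\delta_1=\mathcal V(\hat f,\hat\pi)-\mathcal L(\hat f),\qquad\delta_2=\mathcal L^*-\mathcal L(\hat f).$$

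### 2.3. Computational setup

During training, the regularizer is evaluated on independent outputs of the generator. Let $m\ge2$, $B\ge1$ and $\eta\ge0$. We call $R$ **$(m,B,\eta)$-estimable** if some Borel function $h:\mathcal Y^m\to\mathbb R$ satisfies
$$\int h^2\,d\mu^{\otimes m}\le B^2,\qquad\Big|\int h\,d\mu^{\otimes m}-R(\mu)\Big|\le\eta\qquad\text{for all }\mu\in\mathcal P(\mathcal Y).\tag{1}$$
Additional randomness, such as samples from a prior, can be averaged out of $h$.

Let $\mathfrak R_m$ be the class of $(m,1,0)$-estimable regularizers. For unbiased estimators, the choice $B=1$ only fixes the scale of $\gamma$. With this choice, $\gamma$ bounds both the change in the objective and the noise caused by regularization.

For $d=\mathrm{TV}$ or $d=W_2^2$, the best quality bound valid for $R$ is
$$\mathrm{Err}_d(R,t)=\sup\ \sum_k\lambda_k\mathbb E_{x\sim\mathbb P_k}\,d\big(\hat\pi_k(\cdot|x),\pi_k^*(\cdot|x)\big).$$
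The supremum runs over all instances on $\mathcal Y$, their optimal plans, and all candidates with $\delta_1+\delta_2\le\gamma t$.

## 3. Related works

**Quality bounds for max-min OT solvers** typically rely on strong convexity. Mokrov et al. (2024) treat entropic costs, and Asadulaev et al. (2024) treat general strongly convex functionals. Korotin et al. (2023) use kernel costs to exclude spurious solutions. The closest result to ours is Theorem 4.2 of Kolesov et al. (2024), which gives barycenter bounds for classical, KL and energy costs. More recently, Chu et al. (2026) and Selitskiy & Millard (2026) study map recovery for classical costs. These works analyze a given cost, whereas we optimize over all regularizers computable from a given batch.

**Sample-based losses** with unbiased estimators are polynomials in the distribution (Halmos, 1946). Bińkowski et al. (2018) use this fact to rule out unbiased estimators of integral probability metrics. Frongillo et al. (2022) characterize the proper losses computable from a fixed batch, and implement the cross-entropy with random batch sizes. These results decide which losses are estimable. Our question is how strongly convex an estimable loss can be. Arora et al. (2017) show that a discriminator of limited capacity can miss mode collapse. Our collapse result places no restriction on capacity.

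**Estimation of distribution properties** often gains a logarithmic factor: $m$ well-used samples do the work of $m\log m$ plug-in samples (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016; Orlitsky et al., 2016; Hao & Orlitsky, 2019). We borrow moment matching and polynomials of logarithmic degree from this literature. Our lower bound must cover convex functionals with no symmetry or additive structure, and our construction must be exactly convex.

## 4. Main results

We state the obstruction in §4.1, the optimal rates in §4.2, and the construction in §4.3. Proofs are in Appendix A.

### 4.1. Collapse of conditional plans

**Theorem 4.1 (Few atoms give small gaps).** *Let $R$ be an $(m,B,\eta)$-estimable regularizer. For every instance and every integer $N\ge1$, there are congruent potentials $\hat f$ and plans $\hat\pi_k\in\Pi(\mathbb P_k)$ such that every $\hat\pi_k(\cdot|x)$ is supported on at most $N$ points and*
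$$\delta_1+\delta_2\le\gamma\Big(4\eta+C_0\,\frac{m\log(mB)}{N}\Big),$$
*where $C_0$ is an absolute constant.*

The plans come from the optimal generators by restricting the noise to $N$ fixed seeds. If $\eta=0$ and the true conditionals are atomless, the gaps tend to zero while the total variation error stays equal to one.

For a bounded estimator, the birthday argument gives a bound of order $m^2/N$. Convexity reduces this to $m\log m/N$, which is the correct order by Theorem 4.3 below.

### 4.2. Optimal quality bounds

**Theorem 4.2 (Best bounds from $m$ samples).** *Let $m\ge2$ and $0<t\le1$.*

1. *If $\mathcal Y$ has $n\ge2$ points, then*
$$\inf_{R\in\mathfrak R_m}\mathrm{Err}_{\mathrm{TV}}(R,t)\asymp\min\bigg\{1,\sqrt{t\Big(\log n+\frac{n}{m\log m}\Big)}\bigg\}.$$
*A single regularizer attains this order for all $t$.*

2. *If $\mathcal Y=[0,1]^D$ with $D\ge5$, then*
$$\inf_{R\in\mathfrak R_m}\mathrm{Err}_{W_2^2}(R,t)\asymp D\min\bigg\{1,\sqrt{Dt}+\Big(\frac{t}{m\log m}\Big)^{2/D}\bigg\}.$$

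3. *If $\mathcal Y=[0,1]^D$ with $D\ge1$, then $\mathrm{Err}_{\mathrm{TV}}(R,t)\ge1/2$ for every $R\in\mathfrak R_m$.*

By Statement 2, certifying a squared error of $\varepsilon D$ requires $m\log m/t\ge(c/\varepsilon)^{D/2}$ for an absolute $c>0$. For small $\varepsilon$, either the batch size or the inverse gap must therefore be exponential in $D$.

Polynomially noisier estimators do not help. The lower bounds depend on $B$ only through $\log(mB)$, so the theorem also holds for $(m,m^{10},0)$-estimable regularizers.

### 4.3. Construction of the regularizers

Upper bounds are governed by the midpoint defect
$$\Delta_R(\mu,\nu)=R(\mu)+R(\nu)-2R\Big(\frac{\mu+\nu}2\Big).$$

**Theorem 4.3 (A sample-based substitute for entropy).** *Let $m\ge2$, and let $\mathcal Y$ have $n\ge2$ points. There is an explicit $R_n\in\mathfrak R_m$ such that, for all $\mu,\nu$,*
$$\mathrm{TV}(\mu,\nu)^2\lesssim\Big(\log n+\frac n{m\log m}\Big)\Delta_{R_n}(\mu,\nu).\tag{2}$$

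The estimator counts how often each distinct output occurs in the batch and sums a fixed function of these counts. On the cube, we apply it to randomly shifted grids at several scales.

This also shows that Theorem 4.1 is sharp for $\mathfrak R_m$. Take $R_{2N}$ with zero ground costs. By symmetry and (2), the true conditionals are uniform, so an $N$-atom plan has TV error at least $1/2$. By (2) and Lemma A.3, its gap is $\gtrsim\gamma m\log m/N$ whenever $N/\log(2N)\ge m\log m$.

## 5. Analytical illustrations

### 5.1. A barycenter with quadratic costs

One fixed pair of inputs is hard for every regularizer in $\mathfrak R_m$. Let $\mathcal Y=[0,1]^D$, with uniform measure $u$. Take $\mathbb P_1$ concentrated at $0$, take $\mathbb P_2$ uniform on $[0,2]^D$, and use equal weights and $c_k(x,y)=\frac12\|x-y\|^2$. Since
$$\tfrac14\|y\|^2+\tfrac14\|x-y\|^2=\tfrac12\|y-x/2\|^2+\tfrac18\|x\|^2,$$
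the unregularized objective is $\frac12W_2^2(\mathbb Q,u)$ plus a constant. Regularization adds between $0$ and $\gamma$, so $W_2^2(\mathbb Q^*,u)\le2\gamma$.

A ball of radius $r$ has volume at most $(2\pi er^2/D)^{D/2}$. With $r^2=DN^{-2/D}/(8\pi e)$, any $N$ such balls cover at most half of the cube. Hence every $\nu$ supported on at most $N$ points satisfies
$$W_2(\nu,u)\ge r/\sqrt2\ge\tfrac1{12}\sqrt D\,N^{-1/D}.\tag{3}$$
Here $\pi_1^*(\cdot|0)=\mathbb Q^*$. The candidate of Theorem 4.1 therefore misses the barycenter itself:
$$W_2\big(\hat\pi_1(\cdot|0),\mathbb Q^*\big)\ge\tfrac1{12}\sqrt D\,N^{-1/D}-\sqrt{2\gamma}.\tag{4}$$

### 5.2. The KL and energy costs

**KL cost.** On $n$ points with the uniform prior $\mu_0$, the normalized regularizer is $\mathrm{KL}(\mu\|\mu_0)/\log n$. The Pinsker argument of Kolesov et al. (2024) gives TV error at most $\sqrt{t\log n}$. By Theorem 4.2, a member of $\mathfrak R_m$ matches this order for all $t$ exactly when $m\log m\gtrsim n/\log n$, that is, when $m\gtrsim n/\log^2n$.

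**Energy cost.** On the cube, put $\mathcal E^2(\mu,\nu)=-\iint\|y-y'\|\,d(\mu-\nu)^{\otimes2}$. For any prior $\mu_0$, the regularizer $R=\mathcal E^2(\cdot,\mu_0)/(2\sqrt D)$ belongs to $\mathfrak R_2$, and $\Delta_R=\mathcal E^2/(4\sqrt D)$.

Split the cube into $N=l^D$ equal subcubes. Let $\xi$ be the empirical measure of one independent uniform point from each. By independence, $\mathbb E\,\mathcal E^2(\xi,u)\le\sqrt D/(lN)$. Taking $l=\lceil t^{-1/(D+1)}\rceil$ and using (3) and Lemma A.3 gives
$$\mathrm{Err}_{W_2^2}(R,t)\gtrsim Dt^{2/(D+1)}.$$
Larger batches do not change this cost. For $D\ge5$, Theorem 4.2 improves the exponent to $2/D$ and shows that no fixed batch size improves it further.

### 5.3. Random batch sizes

Suppose an estimator of $R$ draws samples sequentially. Assume that, for every $\mu$, it is unbiased, has second moment at most one, and uses at most $m$ samples in expectation.

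Make it return zero if it asks for more than $m'=\lceil m/t^2\rceil$ samples. By the Markov and Cauchy–Schwarz inequalities, the resulting bias is at most $t$. Thus $R$ is $(m',1,t)$-estimable. Theorem 4.1 gives plans with gap $O(\gamma t)$ and $O(mt^{-3}\log(m/t))$ atoms per input, so collapse persists.

## 6. Discussion

**Potential impact.** The contrast between the KL and energy guarantees reflects a limit of sample-based regularization. Within our model, Theorem 4.2 gives the exchange rate between batch size, optimization accuracy and plan quality. Better guarantees need more information about the generator, such as its density, or further assumptions on the instance.

**Limitations.** **(a)** We treat convex regularizers evaluated on independent outputs. Access to densities or Jacobians is outside the model. **(b)** Theorem 4.2 is a worst-case statement. Apart from §5.1, its hard instances use ground costs chosen according to $R$. **(c)** The optimal regularizer on the cube depends on $t$, the constants are not optimized, and we do not determine the Wasserstein rate for $D\le4$. **(d)** We show that bad plans with small gaps exist. Whether a particular training method finds them is a separate question.

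## A. Proofs

Auxiliary symbols are local to each subsection. We write $\mathrm{Ch}_L$ for the Chebyshev polynomial, so that $\mathrm{Ch}_L(\cos\theta)=\cos L\theta$.

A regularizer is the supremum of its continuous affine minorants, and these have the form $\mu\mapsto\int\varphi\,d\mu$ with $\varphi$ continuous. In particular, Jensen's inequality applies to random measures.

### A.1. Proof of Theorem 4.1

We compare two Markov chains on $\mathcal P(\mathcal Y)$. One loses most of its atoms. Along the other, convexity keeps $R$ from growing quickly. We choose their rates so that $m$ samples can barely distinguish them. The moves, and the ancestral counting used below, come from population genetics (Kingman, 1982; Pitman, 1999).

Let $\mathcal H$ be the convex set of functions $g(\nu)=\int h\,d\nu^{\otimes m}$ with $h$ satisfying the first condition in (1). Applying that condition to the empirical measure of the arguments of $h$ shows that $|h|\le Bm^{m/2}$. For $x\in[0,1]$ and an integer $G\ge1$, define the Markov operators
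$$J_xg(\nu)=\int g\big((1-x)\nu+x\delta_y\big)\,d\nu(y),\qquad S_Gg(\nu)=\mathbb E\,g(\nu_G).$$

Both operators preserve $\mathcal H$. Indeed, $m$ draws from the random successor of $\nu$ have the law of $(Y_{\alpha(1)},\dots,Y_{\alpha(m)})$. Here $Y\sim\nu^{\otimes m}$, and $\alpha$ is an independent random self-map of $\{1,\dots,m\}$ whose law does not depend on $\nu$. Averaging $h$ over $\alpha$ gives the new estimator, and Jensen's inequality bounds its second moment by $B^2$.

For $I\subset\{1,\dots,m\}$, let $h_I(\nu)$ be the mean of $h$ when the arguments in $I$ share one draw from $\nu$ and the others are drawn independently. Then $h_I=g$ for $|I|\le1$, and
$$J_xg=\sum_Ix^{|I|}(1-x)^{m-|I|}h_I=g+x^2Ag+O(x^3),\qquad Ag:=\sum_{|I|=2}(h_I-g).\tag{5}$$
Among $m$ uniform indices from $\{1,\dots,G\}$, a given pair is the only coincidence with probability $1/G+O(G^{-2})$. All other coincidence patterns have probability $O(G^{-2})$. Thus
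$$S_Gg=g+Ag/G+O(G^{-2}).\tag{6}$$
In this subsection, constants in $O(\cdot)$ may depend on $m$ and $B$, but are uniform in $g\in\mathcal H$ and $\nu$.

Set $\Lambda=2e^5m\lceil\log(mB)\rceil$.

**Lemma A.1.** *There are finitely many $x_i\in(0,1]$ and $a_i\in\mathbb R$, depending only on $m$ and $B$, such that for all $g\in\mathcal H$,*
$$\sum_i|a_i|x_i\le\Lambda,\qquad\Big\|Ag-\sum_ia_i(J_{x_i}g-g)\Big\|_\infty\le\Lambda.$$

*Proof.* For an integer $L\ge1$ and $s\in(0,1]$, take the nodes $x_i=s\sin^2(i\pi/(2L))$ for $0\le i\le L$. Let $b_i$ be the derivative at zero of the $i$-th Lagrange basis polynomial. Then $p'(0)=\sum_ib_ip(x_i)$ whenever $\deg p\le L$.

The product formula for the basis shows that $b_i$ has sign $(-1)^{i-1}$. The polynomial $p(x)=\mathrm{Ch}_L(1-2x/s)$ has $p(x_i)=(-1)^i$ and $p'(0)=-2L^2/s$. Hence
$$\sum_i|b_i|=2L^2/s.$$
Put $a_i=b_i/x_i$ for $1\le i\le L$.

Fix $g$ and $\nu$. By (5), $q(x)=(J_xg(\nu)-g(\nu))/x$ is a polynomial of degree less than $m$, with $q(0)=0$ and $q'(0)=Ag(\nu)$. The error to be bounded is $q'(0)-\sum_ib_iq(x_i)$.

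If $\lceil\log(mB)\rceil>m/2$, take $L=m$ and $s=1$. The error is zero, and $2m^2\le\Lambda$.

Otherwise take $L=\lceil\log(mB)\rceil$, $\rho=L/m\le1/2$ and $s=e^{-5}\rho$, so that $2L^2/s=\Lambda$. Apply the moment bound to $(1-\rho)\nu+\rho\delta_y$ and average over $y\sim\nu$. With Jensen's inequality, this gives
$$\sum_I\rho^{|I|}(1-\rho)^{m-|I|}h_I(\nu)^2\le B^2.$$
Extend the polynomial (5) to complex $z$. For $|z|=\rho$, Cauchy–Schwarz yields
$$|J_zg(\nu)|^2\le B^2\Big(\rho+\frac{(1+\rho)^2}{1-\rho}\Big)^m\le B^2(1+8\rho)^m\le B^2e^{8L}.$$
By Cauchy's estimate, the coefficient of $x^j$ in $q$ has modulus at most $Be^{4L}\rho^{-j-1}$. Let $p$ be the truncation of $q$ at degree $L$. On $[0,s]$,
$$|q-p|\le Be^{4L}\rho^{-1}\sum_{j>L}e^{-5j}\le Bme^{-L}\le1.$$
Since $q'(0)=p'(0)=\sum_ib_ip(x_i)$, the error is at most $\sum_i|b_i|=\Lambda$. ∎

**Lemma A.2.** *If $R$ is an $(m,B,\eta)$-estimable regularizer, then for all $\mu$ and $N\ge1$,*
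$$\mathbb ER(\mu_N)-R(\mu)\le4\eta+24\Lambda/N.$$

*Proof.* **Step 1: comparing the chains.** Write $a_i=a_i^+-a_i^-$ for the positive and negative parts. For large $G\ge N$, the operators
$$U^\pm=\mathrm{Id}+\frac1G\sum_ia_i^\pm(J_{x_i}-\mathrm{Id}),\qquad V=S_GU^-$$
are Markov and preserve $\mathcal H$. By (6) and Lemma A.1, every $g\in\mathcal H$ satisfies
$$\|Vg-U^+g\|_\infty\le\Lambda/G+O(G^{-2}).$$
The identity $V^j-(U^+)^j=\sum_{i=0}^{j-1}V^i(V-U^+)(U^+)^{j-1-i}$ shows that the error after $j$ steps is at most $j$ times this bound.

Convexity and $0\le R\le1$ give $J_xR\le R+x$. Hence $U^+R\le R+\Lambda/G$, and so $(U^+)^jR\le R+j\Lambda/G$. Choosing $g\in\mathcal H$ with $\|g-R\|_\infty\le\eta$, we obtain
$$V^jR(\mu)-R(\mu)\le2\eta+2j\Lambda/G+O(j/G^2).\tag{7}$$

**Step 2: comparing with the empirical measure.** A step of the $V$-chain first resamples $G$ points and then makes a $U^-$ move. Label the points of the first resampling $Y_1,\dots,Y_G$. They are independent with law $\mu$. All later moves can be performed on the labels. The state after $j$ steps is therefore $\sum_iw_i\delta_{Y_i}$, with the weight vector $w$ independent of $Y$.

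Let $M$ be the number of nonzero weights. Given $w$, the expected value of $R$ at this state is at least $R(\mu)$, by Jensen's inequality.

If $M\le N$, choose $N$ labels that carry all the weight. Permuting their weights preserves the conditional law of the state, and averaging over the permutations gives equal weights. By convexity, the conditional expectation is then at least $\mathbb ER(\mu_N)$. Thus
$$V^jR(\mu)-R(\mu)\ge\Pr(M\le N)\,\big(\mathbb ER(\mu_N)-R(\mu)\big).\tag{8}$$

**Step 3: counting the surviving labels.** Let $Z_0=G$, and let $Z_{l+1}$ be the number of distinct values among $Z_l$ uniform draws from $\{1,\dots,G\}$. Suppose a move changes the weight of a label from $v$ to $v'$, and let $b\ge1$ be an integer.

- Under resampling, $\mathbb E(1-v')^b=\mathbb E(1-v)^{Z'}$, where $Z'$ is the number of distinct values among $b$ uniform draws. Also $\Pr(v'=0)=(1-v)^G$.
- Under a $U^-$ move, $\mathbb Ev'=v$, so $\mathbb E(1-v')^b\ge(1-v)^b$.

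Zero weights stay zero, and every weight equals $1/G$ after the first resampling. Working backwards from the last resampling gives, for $j\ge2$,
$$\Pr(w_i=0)\ge\mathbb E(1-1/G)^{Z_{j-2}}\ge1-\mathbb EZ_{j-2}/G.$$
Hence $\mathbb EM\le\mathbb EZ_{j-2}$. For $b\le G$, Bonferroni's inequality gives
$$\mathbb E[Z_{l+1}\mid Z_l=b]=G\big(1-(1-1/G)^b\big)\le b-\frac1G\binom b2+\frac1{G^2}\binom b3\le b-\frac{b(b-1)}{3G}.$$
So $z_l=\mathbb EZ_l-1\ge0$ satisfies $z_{l+1}\le z_l-z_l^2/(3G)$. Taking reciprocals shows that $z_l\le3G/l$.

Set $j=2+\lceil6G/N\rceil$. Then $\mathbb E(M-1)\le N/2$, so $\Pr(M\le N)\ge1/2$. Combine (7) and (8), and let $G\to\infty$. ∎

*Proof of Theorem 4.1.* By duality (§2.2), choose congruent $\hat f$ with $\delta_2\le\gamma/N$. The optimal plans share their second marginal, so congruence gives
$$\mathcal V(\hat f,\pi^*)=\mathcal L^*.\tag{9}$$

Represent $\pi_k^*(\cdot|x)$ as the law of $T_k(x,s)$, with $T_k$ measurable and $s$ uniform on $[0,1]$. Draw independent seeds $s_1,\dots,s_N$ and set
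$$\hat\pi_k(\cdot|x)=\frac1N\sum_{i=1}^N\delta_{T_k(x,s_i)}.$$
The linear terms of $\mathcal V$ are unchanged in expectation. By Lemma A.2 and Fubini's theorem, some choice of seeds satisfies
$$\mathcal V(\hat f,\hat\pi)-\mathcal L^*\le\gamma(4\eta+24\Lambda/N).$$
The claim follows from $\delta_1+\delta_2=\mathcal V(\hat f,\hat\pi)-\mathcal L^*+2\delta_2$. ∎

### A.2. Proof of Theorem 4.3

Say that a polynomial $v$ has *size at most $\sigma$* if $v(x)=\mathbb E\,b(\mathrm{Bin}(m-1,x))$ for some function $b$ with $|b|\le\sigma$. Equivalently, $v(x)$ is the mean of a possibly randomized statistic, bounded by $\sigma$, of $m-1$ coins of bias $x$.

Size is subadditive. For $\theta\in[0,1]$, passing from $v(x)$ to $v(\theta x)$ does not increase it, because we may keep each success with probability $\theta$.

**Step 1: a steep polynomial of small size.** We construct a number $M_0\ge2$ with $M_0\asymp m\log m$, and a polynomial $v$ that is nondecreasing on $[0,1]$, such that
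$$v(0)=0,\quad v(1)\le16,\quad v'\ge M_0/13\text{ on }[0,1/M_0],\quad\operatorname{size}(v)\le4e^4\sqrt m.\tag{10}$$
For $m=2$, take $M_0=2$ and $v(x)=2x$. For $m\ge3$, put
$$L=\max\{1,\lfloor\tfrac18\log m\rfloor\},\qquad a=m-2L\ge m/3,\qquad s=4L/a,\qquad M_0=2aL,$$
$$p(z)=\frac{s\,\big(1-\mathrm{Ch}_L(1-2z/s)\big)}{2L^2z},\qquad v(x)=M_0\int_0^xp(z)^2(1-z)^a\,dz.$$
The polynomial $p$ has degree $L-1$, and
$$p(s\sin^2\theta)=\frac{\sin^2L\theta}{L^2\sin^2\theta}.\tag{11}$$
All roots of $\zeta\mapsto\mathrm{Ch}_L(1-2\zeta)$ are positive. Hence, for complex $\zeta$,
$$|\mathrm{Ch}_L(1-2\zeta)|\le\mathrm{Ch}_L(1+2|\zeta|)=\cosh\big(2L\operatorname{arsinh}\sqrt{|\zeta|}\big)\le e^{2L\sqrt{|\zeta|}}.$$
It follows that
$$|p(z)|\le\frac{s}{L^2|z|}\,e^{2L\sqrt{|z|/s}}.\tag{12}$$

*Height.* For $z\le s$ use (11). For $z\ge s$ use (12) and $(1-z)^a\le e^{-4Lz/s}$. In both cases, for $z\in(0,1]$,
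$$p(z)^2(1-z)^a\le\min\{1,s/(L^2z)\}^2.$$
Integrating gives $v(1)\le2M_0s/L^2=16$.

*Slope.* If $z=s\sin^2\theta\le1/M_0$ with $\theta\in[0,\pi/2]$, then $\sin\theta\le1/L$, so $L\theta\le\pi/2$. By (11), $p(z)\ge4/\pi^2$. Also $(1-z)^a\ge1-az\ge1/2$. Thus $v'(z)\ge8M_0/\pi^4\ge M_0/13$.

*Size.* By (12) on $|z|=s$, the coefficient of $z^j$ in $p^2$ has modulus at most $e^{4L}L^{-4}s^{-j}$. For $j\le2L-2$ we have $j+a+1\le m-1$, and
$$\int_0^xz^j(1-z)^a\,dz=\frac{j!\,a!}{(j+a+1)!}\Pr\big(\mathrm{Bin}(j+a+1,x)>j\big).$$
This polynomial has size at most $j!/a^{j+1}$. Therefore
$$\operatorname{size}(v)\le2e^{4L}\sum_{j\le2L-2}\frac{j!}{(4L)^j}\le4e^{4L}\le4e^4\sqrt m.$$

**Step 2: curvature at every scale.** Let $M=\min\{n,M_0\}$ and $J=\lceil\log_2M\rceil$. Define
$$w(x)=v(Mx/M_0)+\frac1J\sum_{j=0}^{J-1}v(2^jx/M_0),\qquad F(\mu)=\sum_{y\in\mathcal Y}\int_0^{\mu(y)}w(x)\,dx.$$
Then $0\le w\le32$ and $0\le F\le32$, and $w$ has size at most $\sigma=8e^4\sqrt m$.

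For $x\le1/M$, (10) gives $w'(x)\ge M/13$. For $x>1/M$, the term with $j=\lfloor\log_2(1/x)\rfloor$ gives $w'(x)\ge1/(26Jx)$. So on $[0,1]$,
$$1/w'(x)\le13/M+26Jx.$$
At any point $\xi$ of the segment from $\mu$ to $\nu$, Cauchy–Schwarz bounds the second derivative of $F$ along the segment:
$$\sum_yw'(\xi(y))\big(\mu(y)-\nu(y)\big)^2\ge\frac{4\,\mathrm{TV}(\mu,\nu)^2}{13n/M+26J}.$$
Hence $F$ is convex and $\mathrm{TV}^2\le(13n/M+26J)\Delta_F$. The factor is $\lesssim\log n+n/(m\log m)$.

**Step 3: the estimator.** Write $w(x)=\mathbb E\,b(\mathrm{Bin}(m-1,x))$ with $|b|\le\sigma$, and put $\beta(j)=\frac1m\sum_{0\le i<j}b(i)$. The function $x\mapsto\mathbb E\,\beta(\mathrm{Bin}(m,x))$ vanishes at zero and has derivative $w$. Consequently,
$$h(y_1,\dots,y_m)=\sum_{y\in\mathcal Y}\beta\big(\#\{i:y_i=y\}\big)$$
is unbiased for $F$. Changing one sample changes $h$ by at most $2\sigma/m$. By the Efron–Stein inequality,
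$$\mathbb Eh^2\le32^2+2\sigma^2/m=32^2+128e^8<700^2.$$
Thus $R_n=F/700$ belongs to $\mathfrak R_m$ and satisfies (2). ∎

### A.3. Proof of Theorem 4.2

We first relate gaps to midpoint defects in both directions. Part (a) is the usual convexity argument behind quality bounds (Asadulaev et al., 2024; Kolesov et al., 2024).

**Lemma A.3.** *Let $R$ be a regularizer.*

*(a) Every candidate satisfies*
$$\delta_1+\delta_2\ge\gamma\sum_k\lambda_k\mathbb E_{x\sim\mathbb P_k}\Delta_R\big(\hat\pi_k(\cdot|x),\pi_k^*(\cdot|x)\big).$$

*(b) If $\Delta_R(\mu,\nu)<t$, then $\mathrm{Err}_{\mathrm{TV}}(R,t)\ge\frac12\mathrm{TV}(\mu,\nu)$ and $\mathrm{Err}_{W_2^2}(R,t)\ge\frac14W_2^2(\mu,\nu)$.*

*Proof.* (a) Identity (9) holds for all congruent potentials. Hence
$$\delta_1+\delta_2=\mathcal V(\hat f,\hat\pi)+\mathcal V(\hat f,\pi^*)-2\mathcal L(\hat f).$$
Now use $\mathcal L(\hat f)\le\mathcal V(\hat f,(\hat\pi+\pi^*)/2)$. The linear terms cancel.

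(b) Choose a continuous $\varphi$ such that $F(\xi)=R(\xi)-\int\varphi\,d\xi$ is nonnegative and $2F((\mu+\nu)/2)\le t-\Delta_R(\mu,\nu)$. Then $F(\mu)+F(\nu)\le t$.

Take any inputs and weights, with $c_k(x,y)=-\varphi(y)$, $\gamma=1$ and $\hat f=0$. If $\xi^*$ minimizes $F$, the plans $\mathbb P_k\otimes\xi^*$ are optimal and $\delta_2=0$. Both candidates $(\mathbb P_k\otimes\mu)_k$ and $(\mathbb P_k\otimes\nu)_k$ have $\delta_1\le t$. The triangle inequality through $\xi^*$ finishes the proof. ∎

The next lemma rescales a defect quadratically, as is familiar for moduli of convexity (Figiel, 1976).

**Lemma A.4.** *Let $\xi$ be a random probability measure on a finite set $E\subset\mathcal Y$, with mean $\mu$. Suppose that $\mathrm{TV}(\xi,\mu)\ge1/2$ almost surely and that $\mathbb ER(\xi)-R(\mu)\le a$, where $a>0$. Then there are $\nu,\nu'\in\mathcal P(E)$ with*
$$\Delta_R(\nu,\nu')<t,\qquad\mathrm{TV}(\nu,\nu')\ge\tfrac18\min\{1,\sqrt{t/a}\}.$$

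*Proof.* Put $l=\lceil\sqrt{a/t}\rceil$ and $\xi^i=\mu+\frac i{4l}(\xi-\mu)$ for $0\le i\le4l$. The increments $d_i=\mathbb ER(\xi^{i+1})-\mathbb ER(\xi^i)$ are nondecreasing by convexity, and $d_0\ge0$ by Jensen's inequality. Their sum is at most $a$, so $d_{2l}\le a/(2l)$. Therefore some $1\le i\le2l$ satisfies
$$\mathbb E\,\Delta_R(\xi^{i-1},\xi^{i+1})=d_i-d_{i-1}\le a/(4l^2)<t.$$
Since $\mathrm{TV}(\xi^{i-1},\xi^{i+1})\ge1/(4l)$ almost surely, some realization has both properties. ∎

*Proof of Statement 1.* The upper bound follows from (2), Lemma A.3(a) and Jensen's inequality.

For the lower bound, fix $R\in\mathfrak R_m$. We apply Lemmas A.4 and A.3(b) to two random measures.

First, let $\mu$ be uniform and $\xi=\mu_{\lfloor n/2\rfloor}$. Then $\mathrm{TV}(\xi,\mu)\ge1/2$, and Lemma A.2 allows $a\lesssim m\log m/n$.

Second, we use the classical halving martingale (cf. Pisier, 1975). Let $u_E$ be uniform on $E$, and let $r_j$ be the average of $R(u_E)$ over sets of size $2^j$, for $0\le j\le J=\lfloor\log_2n\rfloor$. Since $r_j\in[0,1]$, some $j$ has $r_{j-1}-r_j\le1/J$. Hence there is a set $E$ of size $2^j$ whose uniformly random half $E'$ satisfies
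$$\mathbb ER(u_{E'})-R(u_E)\le1/J.$$
So $\xi=u_{E'}$ allows $a=1/J$. The larger of the two resulting bounds has the claimed order.

*Proof of Statement 2, lower bound.* Use §5.1 with $N=\lceil C_0m\log m/t\rceil$, and let $\gamma\to0$ in (4). This gives
$$\mathrm{Err}_{W_2^2}(R,t)\gtrsim D\big(t/(m\log m)\big)^{2/D}.$$

Next, by the Gilbert–Varshamov bound, the cube has at least $e^{D/8}$ vertices at pairwise squared distance at least $D/4$. Measures on these vertices satisfy $W_2^2\ge\frac D4\mathrm{TV}$. The halving argument on this set, with Lemmas A.4 and A.3(b), gives
$$\mathrm{Err}_{W_2^2}(R,t)\gtrsim D\min\{1,\sqrt{Dt}\}.$$

*Proof of Statement 2, upper bound.* Choose the integer $J\ge0$ with
$$2^{JD}\le\frac{m\log m}t<2^{(J+1)D}.\tag{13}$$
If $J=0$, the trivial bound $W_2^2\le D$ suffices. Assume $J\ge1$.

Partition $[0,2)^D$ into $2^{jD}$ half-open cubes of side $2^{1-j}$. For $z\in[0,1)^D$, let $P_{j,z}\mu$ be the law of the cell containing $y+z$ when $y\sim\mu$. Define
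$$R(\mu)=\sum_{j=1}^J\omega_j\int_{[0,1)^D}R_{2^{jD}}(P_{j,z}\mu)\,dz,\qquad\omega_j=\tfrac15\big(2^{-j}+2^{-(J-j)/2}\big).$$
This function is convex, and $\sum_j\omega_j\le1$. The same combination of estimators is unbiased and has second moment at most one.

That estimator is continuous by dominated convergence, because for almost every shift no argument lies on a cell boundary. Hence $R$ is continuous and belongs to $\mathfrak R_m$.

Fix $\mu,\nu$, and write $\Delta=\Delta_R(\mu,\nu)$ and $\tau_{j,z}=\mathrm{TV}(P_{j,z}\mu,P_{j,z}\nu)$. We use the standard multiscale coupling (see Weed & Bach, 2019). Match as much mass as possible within the cells of level $J$, then match the remainder within the cells of level $J-1$, and continue in this way. The mass left after level $j$ is $\tau_{j,z}$. Therefore
$$W_2^2(\mu,\nu)\le4D\,4^{-J}+16D\sum_{j=1}^J4^{-j}\tau_{j,z}.\tag{14}$$
By (2) and Cauchy–Schwarz,
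$$\int\tau_{j,z}\,dz\lesssim\sqrt{\frac\Delta{\omega_j}\Big(jD+\frac{2^{jD}}{m\log m}\Big)}\lesssim\sqrt\Delta\,\Big(2^{j/2}\sqrt{jD}+\frac{2^{jD/2}\,2^{(J-j)/4}}{\sqrt{m\log m}}\Big).$$
The series $\sum_j4^{-j}2^{j/2}\sqrt j$ converges. Since $D\ge5$,
$$\sum_{j\le J}4^{-j}2^{jD/2}2^{(J-j)/4}\le4^{-J}2^{JD/2}\sum_{l\ge0}2^{-l/4}.$$
Averaging (14) over $z$ and using (13), we obtain
$$W_2^2(\mu,\nu)\lesssim D\Big[\sqrt{D\Delta}+4^{-J}\big(1+\sqrt{\Delta/t}\big)\Big].$$
Apply this to the conditionals of $\hat\pi_k$ and $\pi_k^*$. By Lemma A.3(a), the average of $\sqrt\Delta$ over $k$ and $x$ is at most $\sqrt t$. By (13), $4^{-J}\le4(t/(m\log m))^{2/D}$. Together with $W_2^2\le D$, this proves the bound.

*Proof of Statement 3.* Let $u$ be uniform on the cube. Jensen's inequality and Lemma A.2 give
$$\mathbb E\,\Delta_R(u,u_N)\le\mathbb ER(u_N)-R(u)\longrightarrow0\qquad(N\to\infty).$$
For large $N$, some realization has $\Delta_R(u,u_N)<t$, while $\mathrm{TV}(u,u_N)=1$. Lemma A.3(b) completes the proof. ∎
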